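# Stable States of Hebb Learning in Wide Stochastic Networks Approach the Gaussian Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much information a laterally connected Hebb network learns to transmit. The network has $m$ stochastic binary neurons with a tanh nonlinearity, sampled at equilibrium. Its feedforward weights follow a Hebb rule with forgetting constant $c$, and its symmetric lateral weights follow an anti-Hebb rule. We study the averaged learning equations.

For Gaussian input we prove that every linearly stable stationary point is a nearly optimal code. Its mutual information and reconstruction error lie within $O(1/m)$ of the point on Shannon's rate–distortion curve that has water level $c$. Components of variance at most $c$ are suppressed exactly, and the outputs are jointly independent up to $O(1/m)$ nats.

For any input of finite variance, the excess over that input's own rate–distortion function at such points is at most $2+o(1)$ nats per input dimension as $m\to\infty$. For a positive smooth density of finite Fisher information, the excess vanishes when first $m\to\infty$ and then $c\to0$. If the input is bounded and lateral learning is fast enough, almost every trajectory from a given compact set converges to a point that obeys the finite-variance bound.

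## 1 Introduction

A Hebb synapse sees only the activities of the two neurons it connects. One of the simplest rules of this kind is

$$\dot w=xy-cw,\tag{1}$$

where $x$ is the input, $y=S(w^Tx)$ is the output of a sigmoid $S$ that is steepest at $0$, and $c>0$. Peper and Noda [14] found that (1) drives $w$ to zero unless the largest eigenvalue of the input covariance exceeds $c/S'(0)$. They read this as a test of information content, with variance standing in for information. They also suggested that a laterally inhibited system of such neurons would extract the information-rich features without redundancy and discard the others.

Information theory has a threshold of the same form. An optimal code for a Gaussian source ignores the components whose variance is below a *water level*, and describes each of the others with an error equal to that level [4]. This raises the question whether the two thresholds are the same, that is, whether a network governed by (1) learns Shannon's optimal code.

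Related thresholds are known for linear units. Linear Hebbian networks that threshold the input spectrum are derived in [13], and global convergence of a linear subspace network is proved in [10]. Linear Gaussian autoencoders discard components below the noise level and have no suboptimal local optima [6, 11]. These analyses rest on closed forms for the stationary points. For nonlinear neurons, Hebbian learning with anti-Hebbian decorrelation [8] is formulated as a minimax problem in [16], without a bound on the quality of its local solutions. Two-layer autoencoders with sign units miss the Gaussian rate–distortion curve even at their global optimum, when rate is counted as the number of units [17]. Stochastic binary encoders come close to the curve in experiments, when trained directly on a rate–distortion loss [12]. We know of no earlier proof that all stable states of a nonlinear network with local learning rules approach this curve.

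This paper gives such a proof for the averaged learning equations. We make two modelling choices that [14] does not. The sigmoid sets the mean of a random binary output, and the lateral weights learn by the anti-Hebb rule. Rate means the mutual information between input and output.

Let the input be Gaussian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, let $S=\tanh$, and put

$$R^*=\sum_k\tfrac12\log^+\frac{\lambda_k}{c},\qquad D^*=\sum_k\min(\lambda_k,c).\tag{2}$$

No code of rate at most $R^*$ has mean squared error below $D^*$. We prove that every linearly stable stationary point of a network of $m$ neurons has rate at most $R^*$ and error at most

$$\Big(1+10\,(\lambda_1/c)^2\,\frac{R^*}{m}\Big)D^*.\tag{3}$$

At a fixed ratio $\lambda_1/c$ and a fixed accuracy, a number of neurons proportional to the information content is therefore enough, whatever the input dimension.

Section 2 defines the network. Section 3 treats its stationary points, and section 4 shows that the stable ones are nearly optimal, first for Gaussian input and then, with a larger margin, for general input. Section 5 bounds the redundancy of the outputs, and section 6 treats convergence. Section 7 discusses the results and their limits.

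## 2 The Hebb Network and its Input

The input $x\in\mathbb R^n$ satisfies $E\|x\|^2<\infty$, and $\Sigma=E[xx^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call the input *Gaussian* if it is normal with mean $0$ and nonsingular $\Sigma$. We call it *regular* if it has a positive $C^1$ density $p$ whose Fisher matrix $F_0=E[\nabla\log p\,\nabla\log p^T]$ is finite. Logarithms are natural, $H$ denotes discrete or differential entropy, and matrix norms are Frobenius norms.

The rate–distortion function $R(D)$ is the infimum of $I(x;\tilde x)$ over all random vectors $\tilde x$ with $E\|x-\tilde x\|^2\le D$. For Gaussian input $R(D^*)=R^*$ [4].

There are $m\ge2$ neurons with outputs $y_i\in\{-1,1\}$. The feedforward weight vectors $w_i$ are the rows of a matrix $W$. The lateral weights $v_{ij}$, of either sign, form a symmetric matrix $V$ with zero diagonal. Define

$$h_i=w_i^Tx-\sum_jv_{ij}y_j,\qquad r_i=\tanh h_i,\qquad g_i=1-r_i^2 .$$

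Neurons are updated one at a time, neuron $i$ drawing a new output with mean $r_i$. As in a Boltzmann machine [2], we assume that for each input the outputs reach their equilibrium law

$$P(y|x)=\frac{2^{-m}}{Z(x)}\exp\Big(y^TWx-\tfrac12y^TVy\Big).\tag{4}$$

Given $x$ and the other outputs $y_{-i}$, the output $y_i$ then has mean $r_i$ and variance $g_i$. Averaged over $x$ and $y$, the learning rule is

$$\dot w_i=E[xy_i]-cw_i,\qquad \tau\dot v_{ij}=E[y_iy_j]\quad(i\ne j),\tag{5}$$

with $\tau>0$. For a single neuron this would be the average of (1). A sigmoid $S(z)=\tanh(az)$ with $a>0$ reduces to our case by rescaling weights and time, which replaces $c$ by $c/S'(0)$.

The input is read out through the feedforward weights, as $\hat x=cW^Ty$. We write

$$Q=E[(x-\hat x)(x-\hat x)^T],\qquad D=\operatorname{tr}Q,\qquad I=I(x;y).$$

For all weights, $I\ge R(D)$.

## 3 Stationary Points of the Learning Rule

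Take the $v_{ij}$ with $i<j$ as coordinates of $V$. Then (5) reads $\dot W=-J_W$, $\tau\dot V=J_V$, where subscripts denote derivatives of the energy

$$J(W,V)=-E\log Z(x)+\tfrac c2\|W\|^2 .$$

This is a stochastic counterpart of the game in [16]. By dominated convergence $J$ is $C^2$. Its second derivative in the direction $(A,B)$, with $B$ symmetric of zero diagonal, is

$$c\|A\|^2-E\operatorname{Var}\big(y^TAx-\tfrac12y^TBy\,\big|\,x\big).\tag{6}$$

For $B\neq0$, the function $y^TBy$ is nonconstant and has average zero over the cube. Hence $J_{VV}$ is negative definite. For the same reason, the bound

$$\log Z(x)\ge\tfrac12\max_y(-y^TVy)-\sqrt m\,\|W\|\|x\|-m\log2\tag{7}$$

shows that $J\to-\infty$ as $\|V\|\to\infty$, uniformly for bounded $W$. So $J(W,\cdot)$ has a unique maximizer $V^*(W)$. The function $G(W)=J(W,V^*(W))$ satisfies

$$G(W)\ge J(W,0)\ge\tfrac c2\|W\|^2-\sqrt m\,\|W\|E\|x\|.$$

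It therefore has a minimizer, and this gives a stationary point of (5).

For the rest of this section, fix any stationary point. There

$$E[yx^T]=cW,\qquad E[yy^T]=\mathrm{Id}.$$

Thus $\hat x$ is the least-squares linear estimate of $x$ from $y$. With $K=c^2W^TW$ we have $E[x\hat x^T]=K$ and $Q=\Sigma-K$. Also,

$$E[h_iy_j]=cw_i^Tw_j-v_{ij}\ \text{ for all }j,\qquad E[r_iy_j]=0\ \text{ for }j\ne i.\tag{8}$$

Put $\beta_i=c\|w_i\|^2$. Since $\tanh^2h\le h\tanh h$, the case $j=i$ of (8) gives

$$E\,r_i^2\le E[h_ir_i]=\beta_i,\qquad \sum_i\beta_i=\frac{\operatorname{tr}K}c\le\frac{\operatorname{tr}\Sigma}c.\tag{9}$$

The last bound does not depend on $m$. In a wide network, most neurons therefore operate near the steepest point of the sigmoid.

For regular input, let $\mu(x)=E[\hat x|x]$ and $C=E\operatorname{Cov}(\hat x|x)$. The score of the joint law and its second moment are

$$s=\nabla_x\log\big(p(x)P(y|x)\big)=\nabla\log p+\frac{\hat x-\mu(x)}c,\qquad F=E[ss^T]=F_0+\frac C{c^2}.$$

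We use Stam's inequality [7] in the form obtained by a linear change of variables: a smooth density with finite variance and finite Fisher matrix $F'$ has entropy at least $\frac12\log\det(2\pi eF'^{-1})$. The Fisher matrices of the densities $p(x|y)$ average to $F$. By concavity of $\log\det$,

$$H(x|y)\ge\tfrac12\log\det(2\pi eF^{-1}).\tag{10}$$

For Gaussian input, stationarity determines $F$ in terms of $K$.

**Theorem 1.** Let the input be Gaussian. At every stationary point, $\Sigma$ and $Q$ have a common orthonormal eigenbasis $u_1,\dots,u_n$, with eigenvalues $\lambda_k$ and $d_k$ respectively. Moreover:

1. $Wu_k=0$ whenever $\lambda_k\le c$.
2. $d_k\ge\min(\lambda_k,c)$ for all $k$.
3. $I\le R^*$.

*Proof:* Let $\phi(x,y)$ be $C^1$ in $x$, with $\phi$ and its gradient of polynomial growth. Integration by parts gives

$$E[s\phi]=-E[\nabla_x\phi].\tag{11}$$

Hence $0=E[s\hat x^T]=-\Sigma^{-1}K+C/c$. Since $C$ is symmetric, $K$ commutes with $\Sigma$, which gives the common basis. Let $\kappa_k=\lambda_k-d_k=c^2\|Wu_k\|^2$. The eigenvalues of $F=\Sigma^{-1}(\mathrm{Id}+K/c)$ are

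$$f_k=\frac{c+\kappa_k}{c\lambda_k},\qquad\text{so that}\qquad 1-cf_k=\frac{d_k-c}{\lambda_k}.\tag{12}$$

By (11), $E[s(x-\hat x)^T]=-\mathrm{Id}$. The Cauchy–Schwarz inequality then gives $f_kd_k\ge1$, which rearranges to $\kappa_k(\lambda_k-c-\kappa_k)\ge0$. Therefore

$$0\le\kappa_k\le(\lambda_k-c)_+ .\tag{13}$$

This proves 1 and 2. By (10) and (13),

$$I\le\tfrac12\log\det(\Sigma F)=\tfrac12\sum_k\log(1+\kappa_k/c)\le R^*.\qquad\square$$

For other inputs, the distance to the rate–distortion curve is controlled by $D/c$.

**Lemma 1.** Every stationary point satisfies $I\le R(D)+2D/c$. If the input is regular, it also satisfies

$$I\le R(D)+\frac n2\log\frac{D\,(\operatorname{tr}F_0+D/c^2)}{n^2}.$$

*Proof:* For the first bound we compare (4) with another coupling of the same marginals, as in the theory of information projections [5]. Let $E\|x-\tilde x\|^2\le D$. Replacing $\tilde x$ by $E[x|\tilde x]$ increases neither error nor information, so assume $E[x|\tilde x]=\tilde x$. Form a Markov chain $x'-\tilde x-x-y$ in which $(x',\tilde x)$ has the law of $(x,\tilde x)$.

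The function $\iota(x,y)=\log(P(y|x)/P(y))$ is the sum of $x^T\hat x/c$, an integrable function of $x$, and a function of $y$. Data processing and the nonnegativity of relative entropy give

$$I(x;\tilde x)\ge I(x';y)\ge E\,\iota(x',y)=I-\tfrac1cE[(x-x')^T\hat x].$$

Since $E[x'|\tilde x,y]=\tilde x$, the last expectation equals

$$E[(x-\tilde x)^T\hat x]=E\|x-\tilde x\|^2-E[(x-\tilde x)^T(x-\hat x)]\le2D.$$

Taking the infimum over $\tilde x$ proves the first bound.

For the second, $D=\operatorname{tr}C+E\|x-\mu(x)\|^2$, so $\operatorname{tr}F\le\operatorname{tr}F_0+D/c^2$. Combine this with (10), the inequality $\det F\le(\operatorname{tr}F/n)^n$, and Shannon's lower bound $R(D)\ge H(x)-\frac n2\log(2\pi eD/n)$ [4]. $\square$

We shall also need that the lateral weights cannot strongly favour any output pattern.

**Lemma 2.** Let $\Gamma=\operatorname{tr}\Sigma/c$. At every stationary point and for every $z\in\{-1,1\}^m$,

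$$-z^TVz\le\Theta_m:=\Gamma+4\Gamma^{3/2}\sqrt m+8\Gamma^2 .$$

*Proof:* Let $i\ne j$. By (8), $v_{ij}=cw_i^Tw_j-E[y_j(h_i-r_i)]$. For $h\ge0$ we have $\tanh h\ge h/(1+h)$, so $|h-\tanh h|\le h\tanh h$ for all $h$. By (9), $|v_{ij}-cw_i^Tw_j|\le\beta_i$. The same bound holds with $\beta_j$ by symmetry, and hence

$$|v_{ij}|\le2\sqrt{\beta_i\beta_j}.$$

Given $(x,y_{-i})$, the variable $r_j$ is an affine function of $y_i$ with slope $-v_{ij}\sigma$. Here $\sigma$ is the mean of $1-\tanh^2$ over an interval of length $2|v_{ij}|$ that has $h_j$ as an endpoint. Since $E[y_ir_j]=0$,

$$E[r_ir_j]=-E[(y_i-r_i)r_j]=v_{ij}E[g_i\sigma].$$

Now $0\le1-g_i\sigma\le|r_i|+|r_j|+2|v_{ij}|$, and $E|r_i|\le\sqrt{\beta_i}$ by (9). It follows that

$$\big|v_{ij}-E[r_ir_j]\big|\le2\beta_i\sqrt{\beta_j}+2\beta_j\sqrt{\beta_i}+8\beta_i\beta_j .$$

These errors sum to at most $4\Gamma\sqrt{m\Gamma}+8\Gamma^2$. Finally,

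$$-\sum_{i\ne j}z_iz_jE[r_ir_j]=\sum_iE\,r_i^2-E(z^Tr)^2\le\Gamma.\qquad\square$$

## 4 Stability of the Stationary Points

Stationarity alone does not make the network learn anything, since $W=0$, $V=0$ is always stationary. We now show that stability forces the error down to the water level. There is a precedent in deterministic annealing, where a codeword splits when the variance of its cell exceeds a level set by the temperature [15]. Here the $2^m$ codewords cannot be moved separately, and we test stability one neuron at a time.

Call a stationary point *semistable* if, for every $m\times n$ matrix $A$,

$$\min_B\,E\operatorname{Var}\big(y^TAx-\tfrac12y^TBy\,\big|\,x\big)\le c\|A\|^2.\tag{14}$$

By (6), this says that the Hessian of $G$ is positive semidefinite. Minimizers of $G$ satisfy it, so semistable points exist. The next lemma shows that they include every *linearly stable* point, meaning every stationary point whose Jacobian has no eigenvalue with positive real part.

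**Lemma 3.**

1. If a stationary point is not semistable, the Jacobian of (5) there has a positive real eigenvalue, for every $\tau>0$.
2. At a semistable point, for every neuron $i$ and unit vector $u$ there is $b\in\mathbb R^m$ with $b_i=0$ such that

$$E\big[g_i\,(u^Tx-b^Ty)^2\big]\le c.\tag{15}$$

*Proof:* For $z\ge0$ consider the symmetric matrix

$$M(z)=z\,\mathrm{Id}+J_{WW}+J_{WV}(\tau z\,\mathrm{Id}-J_{VV})^{-1}J_{VW}.$$

Condition (14) is $M(0)\succeq0$, and $M(z)$ is positive definite for large $z$. If (14) fails, then by continuity $M(z)A=0$ for some $z>0$ and $A\ne0$. With $B=(\tau z\,\mathrm{Id}-J_{VV})^{-1}J_{VW}A$, the pair $(A,B)$ is an eigenvector of the Jacobian with eigenvalue $z$. This proves 1.

For 2, let $A$ have $u^T$ as its $i$-th row and zeros elsewhere. Let $b$ be the $i$-th row of the minimizing $B$ in (14). Then $y^TAx-\frac12y^TBy$ equals $y_i(u^Tx-b^Ty)$ plus terms without $y_i$. Its variance given $(x,y_{-i})$ is $g_i(u^Tx-b^Ty)^2$. Additional conditioning cannot increase an expected conditional variance, so (15) follows. $\square$

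For Gaussian input, let $n_+$ be the number of eigenvalues above $c$, and put

$$\rho=\frac{\lambda_1}c,\qquad \Lambda=\sum_k\Big(\frac{\lambda_k}c-1\Big)_+,\qquad \varepsilon=\frac{5\Lambda}m .$$

**Theorem 2.** Let the input be Gaussian. At every semistable point, $d_k\le c+\varepsilon\lambda_k$ for all $k$. Consequently,

$$D^*\le D\le(1+\rho\varepsilon)D^*,\qquad R^*-\frac{n_+}2\log(1+\rho\varepsilon)\le I\le R^*.$$

*Proof:* We bound the left side of (15) from below by a weighted form of van Trees' argument [20]. Fix $k$ and $i$. Take $b$ from (15) for $u=u_k$, and write

$$\Delta=u_k^Tx-b^Ty,\qquad a_i=w_i^Tu_k,\qquad \bar s=u_k^Ts-a_i(y_i-r_i).$$

Neither $\Delta$ nor $\bar s$ depends on $y_i$. In particular $\bar s$ is orthogonal to $y_i-r_i$, so $E\,\bar s^2=f_k-a_i^2Eg_i$.

The derivative of $g_i\Delta$ along $u_k$ is $g_i-2a_ir_ig_i\Delta$. Applying (11) to $g_i\Delta$ gives

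$$Eg_i=-E\big[g_i\Delta\,(\bar s-2a_ir_i)\big].$$

Because $g_i+r_i^2=1$, we have the pointwise bound

$$g_i(\bar s-2a_ir_i)^2=\big(\sqrt{g_i}\,\bar s-r_i\cdot2a_i\sqrt{g_i}\big)^2\le\bar s^2+4a_i^2g_i .$$

The Cauchy–Schwarz inequality and (15) now yield $(Eg_i)^2\le c(f_k+3a_i^2)$. By (9), $(Eg_i)^2\ge1-2Er_i^2\ge1-2\beta_i$. Together with (12), this gives

$$\frac{d_k-c}{\lambda_k}\le2\beta_i+3ca_i^2\qquad\text{for every neuron } i.\tag{16}$$

By (13), $\sum_i\beta_i\le\Lambda$ and $\sum_ica_i^2=\kappa_k/c\le\Lambda$. Averaging (16) over $i$ proves $d_k\le c+\varepsilon\lambda_k$.

By Theorem 1, $d_k=\lambda_k$ when $\lambda_k\le c$. For the other indices, $c\le d_k\le(1+\rho\varepsilon)c$. This gives the bounds on $D$. The Gaussian maximum-entropy bound $H(x|y)\le\frac12\log\det(2\pi eQ)$ gives $I\ge\frac12\sum_k\log(\lambda_k/d_k)$, and hence the lower bound on $I$. The upper bound is in Theorem 1. $\square$

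Since $t-1\le\rho\log t$ for $1\le t\le\rho$, we have $\Lambda\le2\rho R^*$, and (3) follows. The proof also shows what the network suppresses and what it keeps.

**Corollary 1.** Let the input be Gaussian with $\lambda_1>c$. At a semistable point, no $w_i$ is zero. If $\varepsilon<1-c/\lambda_{n_+}$, the $w_i$ span exactly the sum of the eigenspaces of $\Sigma$ with eigenvalue above $c$.

*Proof:* The second claim follows from Theorem 1 and $\kappa_k\ge(1-\varepsilon)\lambda_k-c$. For the first, define

$$\zeta=s+\frac{x-\hat x}c=-\Sigma^{-1}x+\frac{x-\mu(x)}c .$$

By (11), $E[\zeta\zeta^T]=F-(2/c)\mathrm{Id}+Q/c^2$. Therefore

$$E(u_k^T\zeta)^2=\frac{(d_k-c)(\lambda_k-c)}{c^2\lambda_k}.\tag{17}$$

If some $w_i=0$, then (16) and Theorem 1 give $d_1=c$. By (17), $u_1^T\mu(x)=(1-c/\lambda_1)u_1^Tx$ almost surely. This is impossible, because $\mu$ is bounded. $\square$

The forgetting constant also bounds the error for non-Gaussian input. We keep the definition (2) of $D^*$, while $R$ is the rate–distortion function of the actual input.

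**Theorem 3.** Fix $c>0$ and any input law with $E\|x\|^2<\infty$. There are numbers $\varepsilon_m\ge0$ tending to $0$, depending only on $c$ and this law, such that every semistable point of the $m$-neuron network satisfies:

1. $Q\preceq(1+\varepsilon_m)c\,\mathrm{Id}$ and $D\le(1+\varepsilon_m)D^*$.
2. $0\le I-R(D)\le2(1+\varepsilon_m)D^*/c\le2(1+\varepsilon_m)n$.
3. If the input is regular, then
$$I-R(D)\le\frac n2\log\Big[(1+\varepsilon_m)\Big(1+\varepsilon_m+\frac{c\operatorname{tr}F_0}n\Big)\Big].$$

If $E\|x\|^4<\infty$, one may take $\varepsilon_m=O(m^{-1/2})$.

*Proof:* Statements 2 and 3 follow from 1 and Lemma 1. To prove 1, we remove the weight $g_i$ from (15). The obstacle is that $b^Ty$ might be large on the rare event that neuron $i$ saturates. Lemma 2 rules this out.

By (9), choose $i$ with $Er_i^2\le\Gamma/m$. Then

$$E[r_i^2\|x\|^2]\le\frac{\Gamma}{\sqrt m}+E\big[\|x\|^2;\ \|x\|^2>\sqrt m\big].\tag{18}$$

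Let $Y=a^Ty$ for a unit vector $a$, and let $E_0$ denote the uniform average over the cube. We have $E_0e^{v^Ty}\le e^{\|v\|^2/2}$ for every $v$. Taking $v=\gamma a/\sqrt2$ and averaging over a standard normal $\gamma$ gives $E_0e^{Y^2/4}\le\sqrt2$.

Jensen's inequality gives $Z(x)\ge1$, and $K\preceq\Sigma$ gives $\|Wx\|^2\le\lambda_1\|x\|^2/c^2$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$E\big[e^{Y^2/8}\big|x\big]\le e^{\Theta_m/2}\big(E_0e^{2y^TWx}\big)^{1/2}\big(E_0e^{Y^2/4}\big)^{1/2}\le2e^{T},$$

where $T=\Theta_m/2+\lambda_1\|x\|^2/c^2$. The inequality $t\le e^t$ gives $Y^2/8\le T+\log m+e^{Y^2/8-T}/m$. Hence

$$E[r_i^2Y^2]\le8E\big[r_i^2(T+\log m)\big]+16/m.\tag{19}$$

Recall that $\Theta_m=O(\sqrt m)$. So (18) and (19) are both bounded by a number $\alpha_m\to0$ that depends only on $c$ and the input law. With a finite fourth moment, $\alpha_m=O(m^{-1/2})$.

Now let $u$ be a unit vector, take $b$ from (15), and put $\Delta=u^Tx-b^Ty$. Then

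$$c\ge E\Delta^2-E[r_i^2\Delta^2]\ge E\Delta^2-2\alpha_m(1+\|b\|^2),$$

while $\|b\|^2=E(b^Ty)^2\le2\lambda_1+2E\Delta^2$. As $\hat x$ is the least-squares linear estimate, for $\alpha_m<1/4$ we obtain

$$u^TQu\le E\Delta^2\le\frac{c+2\alpha_m(1+2\lambda_1)}{1-4\alpha_m}.$$

This defines $\varepsilon_m$ for large $m$. For the remaining $m$, take $\varepsilon_m=\lambda_1/c$. Finally $Q\preceq\Sigma$, so the $k$-th largest eigenvalue of $Q$ is at most $\min(\lambda_k,(1+\varepsilon_m)c)$. Summing over $k$ bounds $D$. $\square$

As $m\to\infty$, the bound in statement 3 tends to a value at most $\frac c2\operatorname{tr}F_0$. For every regular input, the excess rate therefore vanishes when first $m\to\infty$ and then $c\to0$.

## 5 Redundancy of the Outputs

The anti-Hebb rule removes only pairwise correlations. In general this is far from independence, since $m$ uncorrelated fair bits can have joint entropy $O(\log m)$. For Gaussian input, stability nevertheless produces a nearly factorial code in the sense of Barlow [3].

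**Theorem 4.** Let the input be Gaussian. At every semistable point,

$$0\le m\log2-H(y)\le12\rho^2e^\rho\Lambda\varepsilon=\frac{60\rho^2e^\rho\Lambda^2}{m}.$$

*Proof:* If $\rho\le1$, then $W=0$ and $V=V^*(0)=0$, so $y$ is uniform. Assume $\rho>1$. Let $E_i$ denote expectation given $y_{-i}$, and let $\bar r_i=E_iy_i=E_ir_i$. The chain rule, and the bound of relative entropy by the $\chi^2$ divergence, give

$$m\log2-H(y)\le\sum_i\big(\log2-H(y_i|y_{-i})\big)\le\sum_iE\,\bar r_i^2.\tag{20}$$

Fix $i$ and drop it from $\beta_i$, $r_i$ and $\bar r_i$. Write $h_i=\xi+\ell$, where

$$\xi=w_i^T\Big(x-c\sum_{j\ne i}w_jy_j\Big),\qquad \ell=\sum_{j\ne i}(cw_i^Tw_j-v_{ij})y_j .$$

Decorrelation gives $E[\ell\bar r]=E[\ell y_i]=0$. We use Stein's method [19] to show that $\bar r$ is close to $\tanh\ell$. Together these two facts force $\bar r$ to be small.

Let $\eta_i=cw_i^T\zeta$ and $\chi=E_i|\eta_i|$. The score of $x$ given $y_{-i}$ is $s-w_i(y_i-r)$, and its inner product with $cw_i$ is $\eta_i-\xi+\beta r$. For $\phi$ bounded with bounded continuous derivative, integration by parts gives

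$$E_i\big[\beta\phi'(\xi)+(\beta r-\xi)\phi(\xi)\big]=-E_i[\eta_i\phi(\xi)].\tag{21}$$

First take $\phi(\xi)=\tanh(\xi+\ell)=r$. Then (21) gives $E_i[\xi r]\le\beta+\chi$. Since $(\xi+\ell)r\ge0$,

$$-\ell\bar r\le\beta+\chi.\tag{22}$$

Next take

$$\phi(\xi)=-\frac{\psi(\xi)}{\cosh\ell\,\cosh(\xi+\ell)},\qquad \psi(\xi)=\int_0^1e^{\beta(1-t^2)/2}\cosh(t\xi)\,dt .$$

Integrating the $t$-derivative of $e^{\beta(1-t^2)/2}\sinh(t\xi)$ shows that $\xi\psi-\beta\psi'=\sinh\xi$. The integrand on the left of (21) is therefore

$$\frac{\sinh\xi}{\cosh\ell\,\cosh(\xi+\ell)}=r-\tanh\ell .$$

Since $\cosh\ell\cosh(\xi+\ell)\ge\frac12\cosh\xi$, we have $|\phi|\le2e^{\beta/2}$, and $\phi'$ is bounded. Hence

$$|\bar r-\tanh\ell|\le\theta:=2e^{\beta/2}\chi .$$

We claim that

$$\bar r^2-2\ell\bar r\le(5+8\beta)\theta^2.\tag{23}$$

If $\ell\bar r\ge0$, the left side is at most $\bar r^2-2\bar r\tanh\ell\le\theta^2$. If $\ell\bar r<0$, then $|\bar r|\le\theta$ and $|\tanh\ell|\le\theta$, and there are two cases.

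- For $\theta\le\frac12$ we have $|\ell|\le2\theta$, so the left side is at most $5\theta^2$.
- For $\theta>\frac12$, inequality (22) bounds it by $\theta^2+2\beta+\theta\le(3+8\beta)\theta^2$.

This proves (23).

By (13), $\beta\le\max_k\kappa_k/c\le\rho-1$. Taking expectations in (23) gives $E\,\bar r_i^2\le32\rho e^{\rho-1}E\eta_i^2$. Finally, (13), (17) and Theorem 2 give

$$\sum_iE\eta_i^2=\sum_k\kappa_kE(u_k^T\zeta)^2\le\sum_{\lambda_k>c}\frac{\kappa_k\,\varepsilon\lambda_k}{c^2}\le\rho\Lambda\varepsilon .$$

Substituting in (20) and using $32/e<12$ completes the proof. $\square$

## 6 Convergence of Learning

It remains to show that learning reaches semistable points. We do this for bounded input, and treat unbounded input, including Gaussian input, through finite training samples. The tools in this section are standard. The Lyapunov function is of the kind used for minimax problems in [21].

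**Theorem 5.** Fix $m$ and $c$.

1. Let the input be bounded, and let $\mathcal C$ be a compact set of initial weights. There is $\tau_0>0$ such that for each $\tau\le\tau_0$, every trajectory of (5) from $\mathcal C$ converges to a stationary point. For almost every initial point in $\mathcal C$, the limit is semistable.
2. Let $E\|x\|^2<\infty$, and consider the empirical law of $N$ independent inputs. Almost surely, the largest distance from a semistable point of the empirical law to the set of semistable points of the true law tends to zero as $N\to\infty$.

*Proof:* For bounded input $J$ is real analytic, and by the implicit function theorem so are $V^*$ and $G$. Put $L=2G-J$. Choose a ball $\|W\|\le\varrho$ that contains all initial $W$ and has $\varrho>\sqrt m\,E\|x\|/c$. By (5), $W$ stays in this ball. By (7), the set

$$\Omega=\{\|W\|\le\varrho,\ L\le1+\max_{\mathcal C}L\}$$

is compact.

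On a compact convex set containing $\Omega$ and the graph of $V^*$ over the ball, $J_{VV}$ is uniformly negative definite and $J_{WV}$ is bounded. Since $\nabla G(W)=J_W(W,V^*(W))$, there is $k>0$ with $\|\nabla G-J_W\|\le k\|J_V\|$ on $\Omega$. For $\tau\le\tau_0=1/(4k^2)$ we have there

$$\dot L\le-\|J_W\|^2+2k\|J_W\|\|J_V\|-\frac1\tau\|J_V\|^2\le-\frac12\Big(\|J_W\|^2+\frac1\tau\|J_V\|^2\Big).$$

So trajectories from $\mathcal C$ stay in $\Omega$. Along them, $\dot L\le-\delta\|\nabla L\|\,\|(\dot W,\dot V)\|$ for some $\delta>0$, and $\dot L=0$ only where the velocity is zero. A bounded $C^1$ curve with these two properties for an analytic $L$ converges to a point [1, Theorem 2.2]. The limit is necessarily stationary.

By Lemma 3, the time-one map has an expanding direction at each stationary point that is not semistable. By the center-stable manifold theorem [18, Theorem III.7], such a point has a neighbourhood in which the points whose forward orbits never leave it lie in a submanifold of positive codimension. Countably many of these neighbourhoods cover all such stationary points. A trajectory converging to one of them therefore starts in one of countably many preimages of null sets under iterates of a diffeomorphism. This proves 1.

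For 2, let $J_N$ be the empirical energy. On compact sets of weights, $\log Z$ and its first two derivatives are continuous and bounded by a multiple of $1+\|x\|^2$. By the uniform strong law of large numbers, almost surely $J_N\to J$ in $C^2$ on compact sets, and the empirical second moments $\Sigma_N$ converge to $\Sigma$.

At a stationary point of $J_N$ we have $c^2\|W\|^2\le\operatorname{tr}\Sigma_N$. The inequality $J_N(W,V)\ge J_N(W,0)$ and (7) then bound $V$ uniformly in $N$. Stationarity passes to limits, and so does $M(0)\succeq0$, because $J_{VV}$ is invertible. Every accumulation point of empirical semistable points is thus semistable for $J$, which proves 2. $\square$

The quantities $I$, $Q$ and $H(y)$, evaluated under the true input law, are continuous in the weights. Suppose then that the network is trained on a Gaussian sample under the conditions of statement 1. For almost every initialization, its values of $I$, $D$ and $H(y)$ on fresh inputs obey Theorems 2 and 4, up to an error that almost surely vanishes as the sample grows.

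## 7 Discussion

For stochastic neurons and Gaussian input, the threshold $c/S'(0)$ of [14] is Shannon's water level. Components below it receive no weight at all. At a stable point of a wide network, each component above it is reproduced with error close to that level, and the total information is close to the least that this accuracy permits. The outputs are nearly independent, although no synapse measures more than a pairwise product.

One expectation in [14] does not carry over to this model. Suppression was proposed there as a way to remove unneeded neurons. By Corollary 1, once any Gaussian component passes the threshold, every neuron keeps a nonzero weight vector. What adapts to the input is the rank of $W$.

Rate here is mutual information, and in a wide network most of the $m$ output bits are noise. With shared randomness, blocks of outputs can nevertheless be communicated at a cost approaching $I$ per input [9], which is the principle behind the compressor in [12].

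We have not bounded the time needed to reach the equilibrium (4) or to complete learning. Nor have we treated deterministic outputs or the unaveraged rule. The constants in Theorems 2 and 4 grow with $\lambda_1/c$, and it remains open whether a number of neurons proportional to $R^*$ suffices uniformly in this ratio.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM J. Optim.*, vol. 16, pp. 531-547, 2005.

[2] D.H. Ackley, G.E. Hinton, and T.J. Sejnowski, "A Learning Algorithm for Boltzmann Machines," *Cognitive Science*, vol. 9, pp. 147-169, 1985.

[3] H.B. Barlow, "Unsupervised Learning," *Neural Computation*, vol. 1, pp. 295-311, 1989.

[4] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] I. Csiszár, "I-Divergence Geometry of Probability Distributions and Minimization Problems," *Ann. Probab.*, vol. 3, pp. 146-158, 1975.

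[6] B. Dai, Y. Wang, J. Aston, G. Hua, and D. Wipf, "Hidden Talents of the Variational Autoencoder," arXiv:1706.05148, 2017.

[7] A. Dembo, T.M. Cover, and J.A. Thomas, "Information Theoretic Inequalities," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1501-1518, 1991.

[8] P. Földiák, "Forming Sparse Representations by Local Anti-Hebbian Learning," *Biological Cybernetics*, vol. 64, pp. 165-170, 1990.

[9] C.T. Li and A. El Gamal, "Strong Functional Representation Lemma and Applications to Coding Theorems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6967-6978, 2018.

[10] D. Lipshutz and R.J. Lipshutz, "Global Stability of a Hebbian/Anti-Hebbian Network for Principal Subspace Learning," arXiv:2601.13170, 2026.

[11] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi, "Don't Blame the ELBO! A Linear VAE Perspective on Posterior Collapse," arXiv:1911.02469, 2019.

[12] E. Ozyilkan, S.M. Sriramu, E. Erkip, A.B. Wagner, and J. Ballé, "SoftBinary Coding: A New Information-Theoretic Paradigm for Neural Compression via Fast Channel Simulation," arXiv:2606.29578, 2026.

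[13] C. Pehlevan and D.B. Chklovskii, "A Normative Theory of Adaptive Dimensionality Reduction in Neural Networks," arXiv:1511.09426, 2015.

[14] F. Peper and H. Noda, "Hebb Learning of Features based on their Information Content," *Advances in Neural Information Processing Systems 9*, 1996.

[15] K. Rose, "A Mapping Approach to Rate-Distortion Computation and Analysis," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1939-1952, 1994.

[16] H.S. Seung and J. Zung, "A Correlation Game for Unsupervised Learning Yields Computational Interpretations of Hebbian Excitation, Anti-Hebbian Inhibition, and Synapse Elimination," arXiv:1704.00646, 2017.

[17] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental Limits of Two-layer Autoencoders, and Achieving Them with Gradient Methods," arXiv:2212.13468, 2022.

[18] M. Shub, *Global Stability of Dynamical Systems*, Springer-Verlag, 1987.

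[19] C. Stein, *Approximate Computation of Expectations*, Institute of Mathematical Statistics, 1986.

[20] H.L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[21] J. Yang, N. Kiyavash, and N. He, "Global Convergence and Variance Reduction for a Class of Nonconvex-Nonconcave Minimax Problems," *Advances in Neural Information Processing Systems 33*, 2020.
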